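# A Short Proof of Strong Convergence of a Hybrid-Extragradient Scheme for Equilibrium Problems, Nonexpansive Mappings, and Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wu, and Fan proved that a hybrid-extragradient scheme in a Hilbert space converges strongly to the nearest common solution of finitely many monotone equilibrium problems, a fixed point problem for a nonexpansive mapping, and a variational inequality for a monotone Lipschitz continuous mapping. They assume that a common solution exists, that the bifunctions satisfy the usual Blum–Oettli conditions, and that the parameters obey standard bounds. We give a short proof of their full theorem. It rests on one estimate for a whole iteration and uses only norm limits. Apart from the existence of the projections and resolvents that define the scheme, no outside result is needed.

## 1. Introduction

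Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_D$ is the metric projection onto a nonempty closed convex set $D$. For $F:C\times C\to\mathbb R$, $A:C\to H$, and $S:C\to C$, we write

$$
\begin{aligned}
\mathrm{EP}(F)&=\{x\in C: F(x,y)\ge 0\ \ \forall y\in C\},\\
\mathrm{VI}(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge 0\ \ \forall y\in C\},\\
\mathrm{Fix}(S)&=\{x\in C: Sx=x\}.
\end{aligned}
\tag{1.1}
$$

Equilibrium problems were studied by Blum and Oettli [1], and systems of them by Combettes and Hirstoaga [2]. The problem considered here is to find a point of

$$
\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\cap\bigcap_{j=1}^M\mathrm{EP}(F_j).
\tag{1.2}
$$

For a monotone Lipschitz continuous mapping $A$, Korpelevich [3] proposed the extragradient step

$$
y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).
\tag{1.3}
$$

Nadezhkina and Takahashi [4] obtained strong convergence by coupling this step with a hybrid method. For a nonexpansive mapping $S$, Takahashi, Takeuchi, and Kubota [5] proposed the shrinking projection method

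$$
C_{n+1}=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,
\tag{1.4}
$$

where $w_n=\alpha_nx_n+(1-\alpha_n)Sx_n$.

Peng, Wu, and Fan [6, Theorem 3.1] combined (1.3) and (1.4) with the resolvents of $F_1,\dots,F_M$ and proved strong convergence to $P_\Omega x_0$. Their proof estimates the residuals separately and extracts a weak cluster point. It places that point in $\Omega$ by Opial's condition, Rockafellar's maximality theorem for the sum of $A$ and the normal cone of $C$, and a Minty-type argument along line segments. It then recovers strong convergence from the Kadec–Klee property.

Weak cluster points are known to be avoidable in (1.4). Kimura and Takahashi [7] used Mosco convergence of the sets $C_n$ instead. Bauschke, Chen, and Wang [8] showed directly that the iterates form a Cauchy sequence, and we use their argument. Their abstract theorem leaves two things to be checked for any particular scheme: that the target set lies in every $C_n$, and that the limit lies in the target set. The closest treatment we know that does this for all three kinds of problem is due to Anh and Hieu [9], for a parallel scheme with inverse strongly monotone mappings in Banach spaces. Their seven-step proof uses the Cauchy argument, but retains separate residual estimates, Rockafellar's theorem, the line-segment argument, and a preliminary proof that the solution set is closed and convex.

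In this paper, we prove the theorem of [6] without these four ingredients and without the weak topology. We regard one iteration as a path of $M+2$ steps and bound all the steps by a single inequality. This inequality shows both that $\Omega\subset C_n$ and that the whole path shrinks to $\lim x_n$. Membership of the limit in $\Omega$ then follows by letting $n\to\infty$ in three relations, one for each kind of problem. The individual tools are classical and are credited in Remark 3.3. The contribution is the shorter route through them.

## 2. Preliminaries

The symbol $\to$ always means convergence in norm. For $x,y,z\in H$,

$$
2\langle x-y,y-z\rangle=\|x-z\|^2-\|x-y\|^2-\|y-z\|^2.
\tag{2.1}
$$

If $D$ is nonempty, closed, and convex, then for $x\in H$ and $z\in D$,

$$
\langle x-P_Dx,\;P_Dx-z\rangle\ge0.
\tag{2.2}
$$

A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$, and *$k$-Lipschitz continuous* (with $k>0$) if $\|Ax-Ay\|\le k\|x-y\|$, for all $x,y\in C$. The conditions on a bifunction $F$ are the following, for all $x,y,z\in C$:

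- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under (A1)–(A4), for every $r>0$ and $z\in H$ there is a point $u\in C$ with

$$
F(u,y)\ge\Big\langle\frac{z-u}{r},\,y-u\Big\rangle\qquad\forall y\in C;
\tag{2.3}
$$

see [1, 2]. This point is the *resolvent* $u=T^F_rz$, and its existence is needed even to state the scheme. Directly from (2.3), a point $p\in C$ lies in $\mathrm{EP}(F)$ if and only if $T_1^Fp=p$. We need only one further property, which also shows that $u$ is unique (take $z'=z$ and $s=r$).

**Lemma 2.1.** *Let $F$ satisfy (A2) and let $r,s>0$. If $u=T_r^Fz$ and $u'=T_s^Fz'$, then*

$$
\Big\langle\frac{z-u}{r}-\frac{z'-u'}{s},\;u-u'\Big\rangle\ge0.
\tag{2.4}
$$

*Proof.* Put $y=u'$ in (2.3) for $u$, put $y=u$ in (2.3) for $u'$, add, and use $F(u,u')+F(u',u)\le0$. $\square$

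## 3. Main Results

The following is Theorem 3.1 of [6], except that the positive lower bound on $\alpha_n$ assumed there is not required.

**Theorem 3.1.** *Let $F_1,\dots,F_M:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $S:C\to C$ be nonexpansive. Suppose that the set $\Omega$ in (1.2) is nonempty. Given $x_0\in H$, put $C_1=C$, $x_1=P_Cx_0$, and, for $n\ge1$,*

$$
\begin{aligned}
u_n&=T^{F_M}_{r_{M,n}}\cdots T^{F_2}_{r_{2,n}}T^{F_1}_{r_{1,n}}x_n,\\
y_n&=P_C(u_n-\lambda_nAu_n),\\
w_n&=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\
C_{n+1}&=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}
\tag{3.1}
$$

*Assume that $0<a\le\lambda_n\le b<1/k$ and $0\le\alpha_n\le d<1$ for all $n$, and that $r_{j,n}>0$ with $\liminf_{n\to\infty}r_{j,n}>0$ for each $j$. Then the scheme is well defined, and $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, and $\{w_n\}$ converge strongly to $P_\Omega x_0$, the unique point of $\Omega$ nearest to $x_0$.*

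*Proof.* Put $v_n=P_C(u_n-\lambda_nAy_n)$, and list the points visited in the $n$th iteration:

$$
z_n^0=x_n,\qquad z_n^j=T^{F_j}_{r_{j,n}}z_n^{j-1}\quad(1\le j\le M),\qquad z_n^{M+1}=y_n,\qquad z_n^{M+2}=v_n.
$$

All of them lie in $C$, and $z_n^M=u_n$.

**Step 1.** *Whenever $x_n$ is defined and $p\in\Omega$,*

$$
\|Sv_n-p\|^2+(1-bk)\sum_{j=1}^{M+2}\|z_n^j-z_n^{j-1}\|^2\le\|x_n-p\|^2.
\tag{3.2}
$$

We drop the index $n$ in this step. For $1\le j\le M$, Lemma 2.1 with $z'=u'=p$ and $s=1$ gives $\langle z^{j-1}-z^j,z^j-p\rangle\ge0$. By (2.1), this says that

$$
\|z^{j-1}-p\|^2-\|z^j-p\|^2\ge\|z^j-z^{j-1}\|^2.
\tag{3.3}
$$

For the last two steps of the path, we have

$$
\langle u-\lambda Au-y,\,y-v\rangle\ge0,\qquad
\langle u-\lambda Ay-v,\,v-p\rangle\ge0,\qquad
\lambda\langle Ay,\,y-p\rangle\ge0.
\tag{3.4}
$$

The first two inequalities are (2.2). The third holds because $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$. Adding the three and doubling, we get

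$$
2\langle u-y,y-v\rangle+2\langle u-v,v-p\rangle
\ge2\lambda\langle Au-Ay,y-v\rangle
\ge-bk\big(\|u-y\|^2+\|y-v\|^2\big).
$$

Expanding both terms on the left by (2.1) yields

$$
\|u-p\|^2-\|v-p\|^2\ge(1-bk)\big(\|u-y\|^2+\|y-v\|^2\big).
\tag{3.5}
$$

Now add (3.3) for $j=1,\dots,M$ to (3.5). The left sides telescope, and (3.2) follows from $0<1-bk<1$ and $\|Sv-p\|\le\|v-p\|$.

**Step 2.** *The scheme is well defined, $\Omega\subset C_n$ for all $n$, and $x_n\to x^*$ for some $x^*\in\bigcap_nC_n$.*

Suppose that $C_n$ is closed, convex, and contains $\Omega$, as is true for $n=1$. Then $x_n$ is defined. For $p\in\Omega$, (3.2) shows that the closed ball of radius $\|x_n-p\|$ about $p$ contains $Sv_n$ as well as $x_n$. It therefore contains $w_n$, so $p\in C_{n+1}$. Also, $C_{n+1}$ is closed and convex, because $\|w_n-z\|^2-\|x_n-z\|^2$ is a continuous affine function of $z$. This completes the induction.

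By (2.1) and (2.2),

$$
\|x_0-x_n\|^2+\|x_n-z\|^2\le\|x_0-z\|^2\qquad\forall z\in C_n.
\tag{3.6}
$$

Taking $z\in\Omega$ shows that $\|x_0-x_n\|^2$ is bounded. Taking $z=x_m$ with $m\ge n$ shows first that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. The limit $x^*$ lies in every $C_n$, since these sets are closed and nested.

**Step 3.** *The sequences $\{w_n\}$, $\{Sv_n\}$, and $\{z_n^j\}$, $0\le j\le M+2$, all converge to $x^*$.*

Since $x^*\in C_{n+1}$, we have $\|w_n-x^*\|\le\|x_n-x^*\|\to0$. Hence

$$
Sv_n=x_n+\frac{w_n-x_n}{1-\alpha_n}\to x^*,
$$

because $\alpha_n\le d<1$. For a fixed $p\in\Omega$, both $\|Sv_n-p\|$ and $\|x_n-p\|$ thus tend to $\|x^*-p\|$, so the sum in (3.2) tends to $0$. As $z_n^0\to x^*$, it follows that $z_n^j\to x^*$ for every $j$. In particular, $u_n$, $y_n$, and $v_n$ tend to $x^*$.

**Step 4.** *We have $x^*=P_\Omega x_0$.*

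First, $Sx^*=\lim Sv_n=x^*$.

Next, for $y\in C$, (2.2) gives

$$
\Big\langle Au_n+\frac{y_n-u_n}{\lambda_n},\;y-y_n\Big\rangle\ge0.
$$

Since $A$ is continuous and $\lambda_n\ge a$, the limit of this inequality is $\langle Ax^*,y-x^*\rangle\ge0$. Thus $x^*\in\mathrm{VI}(C,A)$.

Finally, fix $j\in\{1,\dots,M\}$ and put $q=T_1^{F_j}x^*$. Lemma 2.1 gives

$$
\Big\langle\frac{z_n^{j-1}-z_n^j}{r_{j,n}}-(x^*-q),\;z_n^j-q\Big\rangle\ge0.
\tag{3.7}
$$

Since $\liminf_n r_{j,n}>0$, the limit of this inequality is $-\|x^*-q\|^2\ge0$. Thus $q=x^*$, that is, $x^*\in\mathrm{EP}(F_j)$.

Hence $x^*\in\Omega$. Letting $n\to\infty$ in (3.6), we obtain

$$
\|x_0-x^*\|^2+\|x^*-p\|^2\le\|x_0-p\|^2\qquad\forall p\in\Omega,
$$

so $x^*$ is the unique point of $\Omega$ nearest to $x_0$. $\square$

The same proof covers a wider class of mappings.

**Corollary 3.2.** *Theorem 3.1 remains true, with all other assumptions unchanged, under either or both of the following replacements.*

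1. *Instead of being nonexpansive, $S$ is continuous and satisfies $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(S)$.*
2. *Instead of being monotone, $A$ is pseudomonotone: for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.*

*Proof.* Nonexpansiveness of $S$ was used only for $\|Sv-p\|\le\|v-p\|$ in Step 1 and for continuity in Step 4. Monotonicity of $A$ was used only for the third inequality in (3.4), which follows from pseudomonotonicity. $\square$

**Remark 3.3.** The sources of the ingredients are as follows. Inequality (3.5) is a form of Korpelevich's estimate [3]; see also [4]. Inequality (3.3) is the usual consequence of firm nonexpansiveness of the resolvent [2]. The Cauchy argument in Step 2 is the one in [8, 9]. Lemma 2.1 expresses the monotonicity of the operator associated with $F$; see Aoyama, Kimura, and Takahashi [10]. Testing against $q$ in (3.7) adapts the device behind the elementary half of Minty's theorem [11].

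**Remark 3.4.** Step 4 evaluates a resolvent at $x^*$, but this is a shortcut and conceals no difficulty. If one wishes to use resolvents only at the iterates, the customary argument, as in [6, 9], can replace (3.7). By (A2), (2.3), and Step 3,

$$
F_j(y,z_n^j)\le\Big\langle\frac{z_n^{j-1}-z_n^j}{r_{j,n}},\,z_n^j-y\Big\rangle\to0,
$$

so $F_j(y,x^*)\le0$ for all $y\in C$ by (A4). For $y_t=ty+(1-t)x^*$ with $0<t\le1$, (A1) and (A4) then give $0=F_j(y_t,y_t)\le tF_j(y_t,y)$. Dividing by $t$ and applying (A3) yields $F_j(x^*,y)\ge0$.
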